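# Matrix Features without Score Functions: Learning Almost Every Multi-Index Model from Nearly Linear Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score function features extract hidden directions from labels, but they require the input density, which in general cannot be estimated in high dimension. We show that almost every label function depending on a few directions can be learned with no generative model. The input law on $\mathbb R^d$ is unknown and needs only bounded sixth moments. The label depends on a fixed number of arbitrary bounded projections, through an arbitrary Lipschitz link plus a small random perturbation. For every fixed accuracy, we give a polynomial-time algorithm that learns the label function from $d\,\mathrm{polylog}(d)$ samples. Without the perturbation, no fixed power of $d$ suffices for statistical query algorithms, even on Gaussian inputs. The features learned from one task linearize every Lipschitz function of the same projections. The proof applies Stein's identity to the law of the label function instead of the law of the input.

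## 1 Introduction

A good representation should make a hard prediction problem linear without making it large. The standard test case is the multi-index model $\mathbb E[y|x]=G(x)=f(Wx)$, where $W$ has few rows. All monomials of degree $D$ in $x$ give a representation of size about $d^D$. Feature learning aims for a cost close to $d$, the order of the number of parameters.

Janzamin, Sedghi and Anandkumar (2014) proposed a route for general input densities $p$. Their score functions $\mathcal S_m=(-1)^m\nabla^{(m)}p/p$ satisfy $\mathbb E[y\,\mathcal S_m(x)]=\mathbb E[\nabla^{(m)}G(x)]$, and these tensors lie along the rows of $W$. They argued that the moments are informative outside pathological cases. But the method needs a smooth density whose derivatives are known. Without it, correlations within the input can imitate or cancel the hidden directions.

Is the generative model needed once pathological label functions are excluded? Can one labeled task produce features that serve all related tasks? We answer both questions for multi-index models.

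### 1.1 Summary of results

An adversary chooses the input law, the matrix $W$ and a link $f_0$, in any relation to each other. The link is then perturbed by a small random field, for example a Matérn field. The learner sees labeled samples only.

Our main result, Theorem 2, constructs $d\,\mathrm{polylog}(d)$ features from $d\,\mathrm{polylog}(d)$ samples. Their span approximately contains every polynomial in $Wx$ of any prescribed constant degree. Linear regression then learns the label function (Corollary 3). The degree, the accuracy and the number of directions affect only the polylogarithmic factor.

**What is assumed of the input?** It may be discrete, multimodal or supported on a manifold. We assume no density, symmetry, independence or isoperimetry, and no lower bound on the covariance.

**Transfer to other tasks.** Only the task used for feature learning must be generic. Every other Lipschitz function of $Wx$, including a worst-case one, can then be learned from nearly linear samples.

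**When a score function exists.** If $\mathcal S_2$ has bounded covariance, one stage of the algorithm finds a subspace of polylogarithmic dimension that nearly contains the rows of $W$ (Theorem 4). The score appears only in the proof.

**Limitations.** The exponent of the logarithm grows rapidly with the degree. Theorem 2 allows exact labels or additive noise such as Laplace noise. It does not cover Gaussian noise of constant variance, binary labels, or finite-dimensional perturbations. Theorem 4 allows any noise of bounded variance and a one-dimensional perturbation.

### 1.2 Overview of the framework

The algorithm starts from the affine features $\phi_1(x)\propto(1,x)$ and repeats three steps:

1. Round the labels, more finely at each stage.
2. Fit a convex model to the cross-moment of the rounded label with the matrix feature $\phi_j\phi_j^\top$.
3. Draw a few gates from the square root of the fitted matrix, and multiply the current features by them.

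Each stage raises by one the degree of the polynomials in $Wx$ that the features span. It multiplies their number by only a polylogarithmic factor.

### 1.3 Related work

**Score functions and dimension reduction.** Sliced inverse regression and principal Hessian directions (Li, 1991, 1992) rely on Gaussian-like conditional moments. Score functions remove this condition when they are known (Janzamin et al., 2014, 2015). Babichev and Bach (2018), Gao et al. (2018) and Tian (2026) work with estimated scores. We estimate none.

**Multi-index models.** Nearly linear sample bounds are known for Gaussian inputs, for example for polynomial links (Chen and Meka, 2020). Damian et al. (2024) construct, for every $k$, a smooth Lipschitz noiseless link whose direction requires $d^{k/2}$ Gaussian samples in the statistical query and low-degree models. Some restriction on the link is therefore needed.

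Other work treats spherically invariant inputs (Latourelle-Vigeant and Misiakiewicz, 2026), log-concave inputs (Diakonikolas, Kane and Ma, 2026), or monotone single-index links (Kalai and Sastry, 2009). For general links, arbitrary $W$ and inputs restricted only by moments, the guarantees we know have a power of $d$ that grows with the degree, as in polynomial regression.

**Generic instances.** Learning is known to benefit from perturbed product distributions (Kalai, Samorodnitsky and Teng, 2009), generic coefficients on the cube (Abbe, Boix-Adserà and Misiakiewicz, 2022), and random shifts of Gaussian inputs (Cornacchia, Mikulincer and Mossel, 2025). Those arguments use an explicit orthogonal basis for the input law. Here none is available.

**Techniques.** Matrix entropy regularization is standard (Tsuda, Rätsch and Warmuth, 2005), as are dithered rounding and Fourier deconvolution. Averaging the derivative of a bounded quantity over a random parameter is the idea behind Wegner's (1981) estimate. The new ingredients are the use of this idea to build products of features, and a rounding scheme that lets one perturbation serve all stages.

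## 2 Problem Formulation

We observe independent samples $(x,y)$ with
$$y=G(x)+\nu,\qquad G(x)=f(z),\qquad z=Wx\in\mathbb R^r .$$
Let $Q=[-1,1]^r$, and let $\|f\|_{\rm Lip}$ be the sum of the supremum norm and the Lipschitz constant on $Q$. The assumptions use known parameters $R\ge2$ and $s\in\mathbb N$.

**(A1) Input.** $\mathbb E|u\cdot x|^6\le1$ for every unit vector $u$.

**(A2) Hidden directions.** The rows of $W$ have norm at most $R$, and $z\in Q$ almost surely.

**(A3) Generic link.** After the input law and $W$ are fixed, $f$ is drawn from a Gaussian measure on $C(Q)$, not necessarily centered, with $\mathbb E\|f\|_{\rm Lip}^4\le R^4$. Its Cameron–Martin norm satisfies $\|v\|_{\mathcal H}\le R\|v\|_{C^s}$ for every smooth $v$.

**(A4) Noise.** The noise $\nu$ is independent of $(x,f)$, with mean zero and variance at most $R^2$. Its characteristic function $\hat\nu$ is known, and $|\hat\nu(\omega)|\ge(1+R|\omega|)^{-s}$. This includes $\nu=0$.

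**Examples.** Take $f=f_0+\sigma\xi$, with $f_0$ Lipschitz, $0<\sigma\le1$, and $\xi$ a Matérn field of any fixed smoothness greater than one. Its Cameron–Martin space is a Sobolev space, so (A3) holds with $R=O(\|f_0\|_{\rm Lip}+1/\sigma)$.

If $Wx$ is only sub-exponential, one can divide it by $O(\log d)$, rescale the link, and condition on $z\in Q$. With high probability no training sample is affected. This makes $R$ polylogarithmic, which Theorem 2 permits.

## 3 Matrix Features Yield Products: Informal Results

Suppose the features $\phi$ already span $z_i$ and $z^{\alpha'}$. Their product $z^\alpha$ is then a quadratic form in $\phi$. We want to add it to the span without adding all quadratic forms.

**Stein's identity on the link.** Fit $G$ by a quadratic form $h$ whose residual is nearly uncorrelated with every product of two features. Now move $f$ in the direction $z^\alpha$. The correlation of the residual with $z^\alpha$ stays small. By Stein's identity for the law of $f$, its derivative is also small on average.

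For a convex fit, this forces the derivative of $h$ to be close to $z^\alpha$. If $h$ is a signed sum of squares of the coordinates of $S\phi$, that derivative has the form $(S\phi)\cdot(T\phi)$. The matrix $T$ is unknown, but $S$ is known. Thus $z^\alpha$ is nearly linear in $(S\phi)\otimes\phi$, and a small random sketch of $S\phi$ suffices.

**Reusing the perturbation.** The argument does not iterate as it stands. The new features depend on $f$, and their movement could cancel the derivative just computed.

Rounding solves this. A change of $f$ that pushes no value across a rounding threshold is invisible to earlier stages. Such a change can still be proportional to $z^\alpha$ on almost all inputs.

**Theorem 1 (informal statement).** For almost every link, $D-1$ stages produce $d\,\mathrm{polylog}(d)$ features that approximately span all polynomials of degree $D$ in $Wx$.

See Theorem 2 for the formal statement.

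## 4 Feature Learning Algorithm

We write $|\cdot|$ for the Euclidean norm. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to the input law, and $\|\cdot\|=\|\cdot\|_2$.

Put $\bar x=(1,x)/\sqrt2$. A map $\phi:\mathbb R^d\to\mathbb R^N$ is *gated* if $\phi(x)=\psi(x)\otimes\bar x$ with $|\psi(x)|\le1$.

Let $\mathcal A$ be the set of positive semidefinite matrices $A=\mathrm{diag}(A_+,A_-)$ with $N\times N$ blocks and trace one. Let $S(A)\in\mathbb R^{2N\times N}$ stack $A_+^{1/2}$ and $A_-^{1/2}$, so that $\|S(A)\|_F=1$. For a scale $B\ge1$ and a target $Y\in L^2$, define
$$h_A=B\,\phi^\top(A_+-A_-)\phi,\qquad F_{\phi,Y}(A)=\tfrac12\|h_A\|^2-\langle Y,h_A\rangle+\operatorname{tr}A\log A. \tag{1}$$
The target enters only through the cross-moment $\mathbb E[Y\phi\phi^\top]$.

> **Algorithm 1.** Input: degree $D$, tolerance $\eta\in(0,1)$, and a large constant $C_0=C_0(r,s,D)$.
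>
> Set $\phi_1=\bar x$ and $K_0=\lceil2R/\eta\rceil$. For $j=1,\dots,D-1$, with $N_j$ the dimension of $\phi_j$:
>
> 1. Set $B_j=(K_{j-1}\log 2N_j)^{C_0}$, $K_j=\lceil B_j^2/\eta^2\rceil$ and $\Delta_j=K_j^{-1/2}$.
> 2. Draw $U_j$ uniformly from $[0,\Delta_j]$. Put $q_j(y)=U_j+\Delta_j\lfloor(y-U_j)/\Delta_j\rfloor$.
> 3. Let $A_j$ minimize $F_{\phi_j,q_j(G)}$ over $\mathcal A$, with $B=B_j$. Put $S_j=S(A_j)$.
> 4. Draw $\Gamma_j\in\mathbb R^{K_j\times2N_j}$ with independent standard Gaussian entries. With $\Pi$ the projection onto the unit ball, set
> $$g_j=\Pi(K_j^{-1}\Gamma_jS_j\phi_j),\qquad \phi_{j+1}=(1,g_j)\otimes\phi_j/\sqrt2 .$$
>
> Return $\phi_D$.

Every $\phi_j$ is gated. We call this the *population run*.

## 5 Estimation of the Cross-Moments

The *empirical run*, marked with hats, uses the same $U_j$ and $\Gamma_j$. It estimates (1) from $n$ fresh samples at each stage.

**Rounded labels.** Drop the index $j$. The Fourier series of the fractional part gives
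$$q(y)=y-\frac\Delta2+\Delta\sum_{k\ne0}\frac{e^{2\pi ik(y-U)/\Delta}}{2\pi ik}.$$
Define $\tilde q$ by keeping the terms with $|k|\le m$ and dividing the $k$-th term by $\hat\nu(2\pi k/\Delta)$. Let $\tilde y$ be $\tilde q(y)$ clipped to $[-\Lambda,\Lambda]$.

**Empirical objective.** Let $\ell(h)=h^2/2$ for $|h|\le\Lambda$, and $\ell(h)=\Lambda|h|-\Lambda^2/2$ otherwise. With $\hat h_A$ built from $\hat\phi_j$, we minimize
$$\hat F(A)=\frac1n\sum_{i=1}^n\mathbf 1\{|\bar x_i|\le\Lambda\sqrt{d+1}\}\big[\ell(\hat h_A(x_i))-\tilde y_i\hat h_A(x_i)\big]+\operatorname{tr}A\log A \tag{2}$$
to accuracy $\gamma$. This is a convex program, solvable in polynomial time. Lemma 7 specifies $m,\Lambda,n$ in terms of $\gamma$.

## 6 Formal Statement of the Results

Expectations below are over the link, the samples and the algorithm. The errors are nonnegative, so Markov's inequality gives the corresponding statements for most links.

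**Theorem 2 (General-purpose features from one task).** Fix $r,s,D$. There is $C=C(r,s,D)$ such that the following holds under (A1)–(A4). Let $0<\varepsilon<1/2$ and $L=(R\log(2d)/\varepsilon)^C$. For suitable $\eta,\gamma$, the empirical run uses at most $dL$ samples and time polynomial in $dL$. It returns a gated map $\hat\phi$ of dimension at most $dL$ such that
$$\mathbb E\min_{|u|\le L}\|z^\alpha-u\cdot\hat\phi\|^2\le\varepsilon\qquad\text{for every monomial }z^\alpha\text{ of degree at most }D .$$

**Corollary 3 (Prediction and transfer).** Let $y'$ be either $y$, or any other fixed label on the same input with $\mathbb E[y'^2|x]\le R^2$. Put $G'=\mathbb E[y'|x]$. After enlarging $C$, regression on the learned features with $dL$ samples of $(x,y')$ gives $\hat G$ with
$$\mathbb E\|\hat G-G'\|^2\le2\,\mathbb E\inf_P\|G'-P(z)\|^2+\varepsilon .$$
Here $P$ ranges over polynomials of degree at most $D$ with coefficients in $[-R,R]$.

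In particular, fix $r,s,R,\varepsilon$. Then $d\,\mathrm{polylog}(d)$ samples and polynomial time give $\mathbb E\|\hat G-G'\|^2\le\varepsilon$. This holds for $G'=G$, and for every $G'=f'(z)$ with $\|f'\|_{\rm Lip}\le R$.

For the last result, assume that a second-order score exists and satisfies
$$\mathbb E[P(x)\mathcal S_2(x)]=\nabla^2P,\qquad \|\operatorname{tr}(H\mathcal S_2)\|\le R\|H\|_F \tag{3}$$
for all quadratic polynomials $P$ and symmetric matrices $H$. The identity is the case $m=2$ of Theorem 6 of Janzamin et al. (2014). For example, (3) holds if $x$ is any square-integrable vector plus independent $\mathcal N(0,\tau^2I)$ noise and $R\ge\sqrt2/\tau^2$.

**Theorem 4 (Subspace recovery with an unknown score).** Assume (A1), (A2) and (3). Let $f(z)=f_0(z)+\lambda|z|^2$, where $f_0$ is measurable, $|f_0|\le R$, and $\lambda\sim\mathcal N(0,\sigma^2)$ with $1/R\le\sigma\le1$. Allow any noise with conditional mean zero and conditional variance at most $R^2$.

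Let $0<\varepsilon<1/2$ and $L=(rR\log(2d)/\varepsilon)^C$, with $C$ absolute. From $dL$ samples, in polynomial time, one can find a subspace $V$ with
$$\dim V\le L,\qquad \mathbb E\|WP_{V^\perp}\|_{\rm op}^2\le\varepsilon ,$$
where $P_{V^\perp}$ is the orthogonal projection onto $V^\perp$.

## Appendix A: Proof of Theorems

We use Lemmas 5–7 of Section A.1. In the first two proofs, constants $C$ depend only on $r,s,D$.

### Proof of Theorem 2

Steps 1–4 analyze the population run. Step 5 compares the two runs. For a random function $a$, write $[a]=(\mathbb E\|a\|^2)^{1/2}$. Define
$$\zeta_j^2=\max_{\deg z^\alpha\le j}\ \mathbb E\min_u\Big\{\|z^\alpha-u\cdot\phi_j\|^2+\frac{|u|^2}{K_{j-1}^2}\Big\}. \tag{4}$$
The minimizer is unique. Comparison with $u=0$ shows that its norm is at most $K_{j-1}$. By (A2), $\zeta_1\le\eta$. We prove that
$$\zeta_{j+1}\le\zeta_j+C\eta. \tag{5}$$

Fix $j$, and write $\phi,B,K,N$ for $\phi_j,B_j,K_j,N_j$. Write a monomial of degree at most $j+1$ as $z^\alpha=z_iz^{\alpha'}$, where $z_0=1$ and $z^{\alpha'}$ has degree at most $j$. Let $u$ be the minimizer in (4) for $z^{\alpha'}$, and put
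$$p=z_i\,(u\cdot\phi).$$
Since $|z_i|\le1$, we have $[p-z^\alpha]\le\zeta_j$. The vector $\phi$ contains $2^{-(j-1)/2}\bar x$, so $z_i=a\cdot\phi$ with $|a|\le CR$.

For the analysis only, fit the *unrounded* target $G$ with the features $\phi$. Let $S^*$, $e$ and $J$ be the square root, the residual and the derivative of the residual, as in Lemma 5. Put $\Psi=\langle e,p\rangle$. Lemma 5(c) and (A3) give
$$(\mathbb E\Psi^2)^{1/2}\le CRK_{j-1}(R^2+\log2N)/B. \tag{6}$$

**Step 1: a direction that avoids the rounding thresholds.** Let $\mathcal T=\bigcup_{l<j}(U_l+\Delta_l\mathbb Z)$. Set $\rho=\eta^2/K_{j-1}$ and $k=\lceil R/\rho\rceil$.

Take a nonnegative smooth partition of unity $(\chi_b)$ on $Q$ with at most $Ck^r$ members, supports of diameter at most $C/k$, and $\|\chi_b\|_{C^s}\le Ck^s$. Define
$$v_b=z^\alpha\chi_b,\qquad \omega_b(f)=\min\Big\{1,\ \rho^{-1}\min_{t\in\operatorname{supp}\chi_b}\operatorname{dist}(f(t),\mathcal T)\Big\},\qquad v=\sum_b\omega_b(f)\,v_b .$$
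For $j=1$, take $\omega_b=1$. Then $|v|\le1$ and $\|v_b\|_{\mathcal H}\le CRk^s$.

If $v(z)\ne z^\alpha$, then $f(z)$ lies within $\rho+C\|f\|_{\rm Lip}/k$ of $\mathcal T$. The $U_l$ are independent of $(f,z)$, and $\Delta_l\ge1/K_{j-1}$ for $l<j$. So this event has probability at most $CK_{j-1}(\rho+R/k)\le C\eta^2$. Hence
$$[v-z^\alpha]\le C\eta. \tag{7}$$

**Step 2: Stein's identity.** Condition on all $U_l,\Gamma_l$, and consider the line $f+\lambda v_b$.

On an interval of $\lambda$ where $\omega_b>0$, no value of the link on $\operatorname{supp}\chi_b$ meets $\mathcal T$. Values outside this support do not move. Thus every $q_l(G)$ with $l<j$ is constant on the interval, and so are $\phi$, $u$ and $p$. There,
$$\frac{d\Psi}{d\lambda}=\langle Jv_b,p\rangle .$$
This derivative is at most $\|p\|\le K_{j-1}$ in absolute value.

Along the whole line, $\omega_b$ is $\rho^{-1}$-Lipschitz, and $\Psi$ grows at most quadratically by Lemma 5(c). It follows that $\omega_b\Psi$ is locally Lipschitz. Its derivative is $\omega_b\langle Jv_b,p\rangle+\omega_b'\Psi$ almost everywhere.

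Since $v_b\in\mathcal H$, we can write $f=f^\perp+Zv_b/\|v_b\|_{\mathcal H}$, with $Z$ standard normal and independent of $f^\perp$. Gaussian integration by parts in $Z$ gives
$$\mathbb E[\omega_b\langle Jv_b,p\rangle]=\|v_b\|_{\mathcal H}\,\mathbb E[Z\omega_b\Psi]-\mathbb E[\omega_b'\Psi].$$
Sum over $b$ and apply (6):
$$|\mathbb E\langle Jv,p\rangle|\le Ck^r(Rk^s+\rho^{-1})\,\frac{RK_{j-1}(R^2+\log2N)}{B}\le\eta^2. \tag{8}$$
The last inequality holds for large $C_0$, because $R$, $1/\eta$, $1/\rho$ and $k$ are bounded by fixed powers of $K_{j-1}$.

**Step 3: the monomial is a derivative of the fit.** By Lemma 5(b),
$$\|Jv\|^2\le\langle Jv,p\rangle+\langle Jv,v-p\rangle .$$
Hence $\|Jv\|^2\le2\langle Jv,p\rangle+\|v-p\|^2$. With (7) and (8), this gives $[Jv]\le\zeta_j+C\eta$.

Lemma 5(b) also gives $v-Jv=2B(S^*\phi)\cdot(T\phi)$ with $\|T\|_F\le1/4$. Therefore
$$\big[z^\alpha-2B(S^*\phi)\cdot(T\phi)\big]\le\zeta_j+C\eta. \tag{9}$$

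**Step 4: passing to the new features.** We make three replacements in (9). Each is estimated with Lemma 6 and Hölder's inequality.

First, $|q_j(G)-G|\le\Delta_j$, so Lemma 5(a) gives $\|S_j-S^*\|_F\le\Delta_j/4$. Replacing $S^*$ by $S_j$ costs at most $B\Delta_j\le\eta$.

Second, $\Gamma=\Gamma_j$ is independent of $S_j,T,\phi$. At each $x$, the variable $K^{-1}(\Gamma S_j\phi)\cdot(\Gamma T\phi)$ has mean $(S_j\phi)\cdot(T\phi)$ and variance at most $2|S_j\phi|^2|T\phi|^2/K$. Substituting it costs at most $B/\sqrt K\le\eta$.

Third, put $c=K^{-1}\Gamma S_j\phi$, so that $|c-g_j|\le|c|^2$. For a unit vector $w$, $\mathbb E|\Gamma w|^6\le15K^3$. Thus
$$\mathbb E_\Gamma\,|c|^4|\Gamma T\phi|^2\le15\,|S_j\phi|^4|T\phi|^2/K .$$
Replacing $c$ by $g_j$ costs at most $2\eta$.

The resulting function is $2B\,g_j\cdot(\Gamma T\phi)$. It equals $u'\cdot\phi_{j+1}$ with $|u'|=2\sqrt2B\|\Gamma T\|_F$. Consequently $\mathbb E|u'|^2/K^2\le B^2/K\le\eta^2$. This proves (5).

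We conclude that $\zeta_D\le C\eta$. Choose $\eta$ to be a constant multiple of $\sqrt\varepsilon$ with $\zeta_D^2\le\varepsilon/4$. All $B_j,K_j$ are then bounded by a fixed power of $R\log(2d)/\varepsilon$.

**Step 5: the empirical run.** Write $\phi_j=\psi_j\otimes\bar x$ and $\hat\phi_j=\hat\psi_j\otimes\bar x$, and put $\delta_j=\mathbb E\|\hat\psi_j-\psi_j\|_1$. Then $\delta_1=0$ and $\mathbb E\|\hat\psi_j-\psi_j\|_3^3\le4\delta_j$.

Let $E=E_{S(A)}$ be the envelope from Lemma 6. Pointwise,
$$|h_A|,\ |\hat h_A|\le BE^2,\qquad |\hat h_A-h_A|\le2B|\hat\psi_j-\psi_j|E^2 .$$
With $Y=q_j(G)$, Hölder's inequality gives
$$\sup_A|F_{\hat\phi_j,Y}(A)-F_{\phi_j,Y}(A)|\le2B(B+\|f\|_\infty+1)\,\|\hat\psi_j-\psi_j\|_3 .$$
By Lemmas 5(d) and 7,
$$\mathbb E\|\hat S_j-S_j\|_F^2\le\gamma+2\,\mathbb E\sup_A|\hat F-F_{\phi_j,Y}|\le3\gamma+CRB^2\delta_j^{1/3}.$$

The map $\Pi$ is a contraction and $\Gamma_j$ is fresh. So
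$$\mathbb E_{\Gamma_j}|\hat g_j-g_j|\le|(\hat S_j-S_j)\hat\phi_j|+|\hat\psi_j-\psi_j|E_{S_j}.$$
Also $|\hat\psi_{j+1}-\psi_{j+1}|\le|\hat\psi_j-\psi_j|+|\hat g_j-g_j|$. Since $\delta_j\le2$, these bounds give
$$\delta_{j+1}\le CRB_j\big(\gamma^{1/2}+\delta_j^{1/6}\big).$$

There are fewer than $D$ stages, and $B_j,K_j$ do not depend on $\gamma$. Taking $1/\gamma$ to be a sufficiently large fixed power of $R\log(2d)/\varepsilon$ ensures $K_{D-1}^2(4\delta_D)^{2/3}\le\varepsilon/4$.

For a minimizer $u$ in (4) at stage $D$, Lemma 6 gives
$$\|u\cdot(\hat\phi_D-\phi_D)\|\le K_{D-1}\|\hat\psi_D-\psi_D\|_3 .$$
Hence $[z^\alpha-u\cdot\hat\phi_D]\le\sqrt\varepsilon$. The sample bound follows from Lemma 7, and the dimension is $(d+1)\prod_{j=1}^{D-1}(K_j+1)$. ∎

### Proof of Corollary 3

Apply Theorem 2 with accuracy $\varepsilon/(CR^2)$, and call its parameter $L_0$. Combine the vectors for the monomials using the coefficients of the best $P$. This gives $u$ with $|u|\le\rho:=CRL_0$ and
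$$\mathbb E\|G'-u\cdot\hat\phi\|^2\le2\,\mathbb E\inf_P\|G'-P(z)\|^2+\varepsilon/2 .$$

Run projected stochastic gradient descent for the square loss on the ball of radius $\rho$. By Lemma 6, $\|\hat\phi\|_4^2\le d+1$ and $\|u\cdot\hat\phi\|_4\le\rho$ on this ball. So the gradients have second moment at most $Cd(\rho^2+R^2)$. After $n'$ steps, the averaged iterate has expected excess risk at most $C\rho(\rho+R)\sqrt{d/n'}$. This proves the first claim.

For the second claim, the set $\{\|f\|_{\rm Lip}\le R^2/\sqrt\varepsilon\}$ is compact in $C(Q)$. So finitely many polynomials approximate all its members uniformly within $\sqrt\varepsilon$. Outside this set use $P=0$, at expected cost at most $\varepsilon$ by (A3). Choose $D$ and enlarge $R$ to accommodate these polynomials, and rescale $\varepsilon$. None of these choices depends on $d$. ∎

### Proof of Theorem 4

Fit $G$ with $\phi=\bar x$ and no rounding. Put $v=|Wx|^2$ and $\Psi=\langle e,v\rangle$. Lemma 5(c) gives $|\Psi|\le2rR^2(\|G\|^2+\log2N)/B$. By Lemma 5(b) and Stein's identity in $\lambda$,
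$$\mathbb E\|Jv\|^2\le\mathbb E\frac{d\Psi}{d\lambda}=\frac{\mathbb E[\lambda\Psi]}{\sigma^2}\le\frac{\mathrm{poly}(r,R,\log 2d)}B .$$

The function $Jv=v-2B(S\bar x)\cdot(T\bar x)$ is a quadratic polynomial, and $\|T\|_F\le r/4$. Let $S_x,T_x$ be $S,T$ without their first columns. The Hessian of $Jv$ is
$$H=2W^\top W-B(S_x^\top T_x+T_x^\top S_x).$$
By (3), $\|H\|_F^2=\langle Jv,\operatorname{tr}(H\mathcal S_2)\rangle\le R\|Jv\|\|H\|_F$.

Compute $\hat S$ from (2), with $\tilde y$ the clipped label. Lemmas 5(d) and 7 give $\mathbb E\|\hat S-S\|_F^2\le3\gamma$. Let $V$ be spanned by the right singular vectors of $\hat S_x$ with singular value at least $\theta$. Then $\dim V\le\theta^{-2}$. Compressing $H$ to $V^\perp$ gives
$$2\|WP_{V^\perp}\|_{\rm op}^2\le R\|Jv\|+Br\big(\theta+\|\hat S-S\|_F\big).$$
Choose $B$, and then $1/\theta$ and $1/\gamma$, as large enough polynomials in $rR\log(2d)/\varepsilon$. ∎

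### A.1 Auxiliary lemmas

**Lemma 5 (Properties of the fit).** Fix a gated $\phi$. Let $A(Y)$ minimize $F_{\phi,Y}$, and put $S(Y)=S(A(Y))$ and $e(Y)=Y-h_{A(Y)}$. These maps are smooth on $L^2$. Let $J$ be the derivative of $e$ at $Y$.

(a) $\|S(Y')-S(Y)\|_F\le\|Y'-Y\|/4$.

(b) For $v\in L^2$, $\|Jv\|^2\le\langle Jv,v\rangle$. Moreover $v-Jv=2B(S\phi)\cdot(T\phi)$ for a matrix $T$ with $\|T\|_F\le\|v\|/4$.

(c) $\|\mathbb E[e\,\phi\phi^\top]\|_{\rm op}\le(\|Y\|^2+\log2N)/B$.

(d) For $A'\in\mathcal A$, $F_{\phi,Y}(A')-F_{\phi,Y}(A(Y))\ge\|S(A')-S(Y)\|_F^2$.

*Proof.* The entropy has infinite slope at the boundary and a positive definite Hessian. So the minimizer is unique and positive definite, and it is smooth in $Y$ by the implicit function theorem. With $M=\mathbb E[e\,\phi\phi^\top]$, stationarity says
$$\log A=B\,\mathrm{diag}(M,-M)+cI \tag{10}$$
for a scalar $c$.

For positive numbers $a,b$,
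$$(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2,\qquad a\log\frac ab-a+b\ge(\sqrt a-\sqrt b)^2 .$$
Apply these to pairs of eigenvalues of $A'$ and $A$, weighted by the squared inner products of their eigenvectors. Summing gives
$$\operatorname{tr}(A'-A)(\log A'-\log A)\ge4\|S'-S\|_F^2,\qquad \operatorname{tr}A'(\log A'-\log A)\ge\|S'-S\|_F^2 .$$
The second inequality, stationarity and convexity of the quadratic term give (d).

Subtract (10) for two targets and pair the result with $A'-A$. The first inequality yields
$$\|e'-e\|^2+4\|S'-S\|_F^2\le\langle e'-e,Y'-Y\rangle .$$
The right side is at most $\|e'-e\|^2+\|Y'-Y\|^2/4$, which gives (a). Letting $Y'\to Y$ along $v$ gives the inequality in (b). For the identity in (b), differentiate $h=B(|A_+^{1/2}\phi|^2-|A_-^{1/2}\phi|^2)$. The matrix $T$ is the derivative of $S$ with its lower block negated.

By (10), $A$ is a Gibbs state, and its entropy is at most $\log2N$. Hence $\langle e,h\rangle\ge B\|M\|_{\rm op}-\log2N$. Since $\langle e,h\rangle=\langle Y-h,h\rangle\le\|Y\|^2/4$, (c) follows. ∎

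**Lemma 6 (Gating preserves moments).** For every matrix $T$ acting on vectors $\psi\otimes\bar x$, there is a function $E_T(x)$ with $\|E_T\|_6\le\|T\|_F$ and
$$|T(\psi\otimes\bar x)|\le|\psi|\,E_T(x)\qquad\text{for all }\psi .$$
Also $\|\bar x\|_6\le\sqrt{d+1}$, and the same bound holds for every gated map.

*Proof.* Write $T(\psi\otimes\bar x)=\sum_a\psi_aT_a\bar x$, and put $E_T^2=\sum_a|T_a\bar x|^2$. The pointwise bound is the Cauchy–Schwarz inequality. By (A1), $\|w\cdot\bar x\|_6\le|w|$ for every $w$. The triangle inequality in $L^3$, applied over all rows, gives $\|E_T^2\|_3\le\|T\|_F^2$. For the last claim, take scalar $\psi$ and $T=I$. ∎

**Lemma 7 (Estimating the objective).** Let $\phi$ be gated, and possibly dependent on $f$ and on earlier stages. Let $0<\gamma<1$. There are $m$, $\Lambda$ and $n/d$, polynomial in $B,R,1/\Delta,1/\gamma$ and $\log2N$, such that
$$\mathbb E\sup_{A\in\mathcal A}|\hat F(A)-F_{\phi,q(G)}(A)|\le\gamma .$$
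In the setting of Theorem 4, the same holds with target $G$ and clipped labels. The parameters are then polynomial in $B,r,R,1/\gamma,\log2N$, with absolute degree.

*Proof.* Here $C$ is an absolute constant. Lemma 6 gives $\|h_A\|_3\le B$. We bound three errors.

*Sampling.* Each summand of (2) is a $2\Lambda$-Lipschitz function of $h_A(x_i)$ that vanishes at zero. By symmetrization and contraction (Ledoux and Talagrand, 1991), the expected uniform deviation from the mean is at most
$$C\Lambda B\;\mathbb E\Big\|\frac1n\sum_i\epsilon_i\mathbf 1_i\,\phi(x_i)\phi(x_i)^\top\Big\|_{\rm op}.$$
Here the $\epsilon_i$ are random signs and $\mathbf 1_i$ is the indicator in (2). Each matrix has norm at most $\Lambda^2(d+1)$, and so does its second moment, since $\mathbb E\phi\phi^\top\preceq I$. By the matrix Bernstein inequality (Tropp, 2015), the display is at most
$$C\Lambda B(\sqrt\kappa+\kappa),\qquad \kappa=\Lambda^2(d+1)\log(2N)/n .$$

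*Truncation.* The indicator fails with probability at most $\Lambda^{-6}$. Removing it changes the mean by at most $B^2\Lambda^{-2}+B\Lambda^{-3}$. Replacing $\ell(h)$ by $h^2/2$ changes it by at most $\mathbb E|h|^3/\Lambda\le B^3/\Lambda$.

*Label bias.* The remaining error is at most $B\|\mathbb E[\tilde y|x]-q(G)\|$. By construction, $\mathbb E[\tilde q(y)|x]$ is the truncated Fourier series of $q$ at $G(x)$. By Parseval's identity in $U$, its mean squared error is at most $1/m$.

Clipping adds a bias of at most $\mathbb E[\tilde q(y)^2|x]/\Lambda$. By (A4), $|\tilde q(y)|\le|y|+\mathrm{poly}(m,R,1/\Delta)$. By (A3), the root mean square of the clipping bias is therefore at most $\mathrm{poly}(m,R,1/\Delta)/\Lambda$.

Choose $m$, then $\Lambda$, then $n$, to make the total at most $\gamma$. In the setting of Theorem 4 there is no Fourier error, and the clipping bias is at most $(G^2+R^2)/\Lambda$. ∎
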